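# Sharp complexity of monotone and non-monotone solvers for the trust region subproblem of ill-posed inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust region methods for ill-posed problems usually compute their regularization parameter by a monotone Newton iteration, with one factorization per step. We ask how many factorizations are needed when the parameter is known to lie in an interval with endpoint ratio $\kappa$. We consider the Gauss–Newton subproblem in sufficiently high dimension, a fixed relative accuracy of at most $1/4$ in the step, and deterministic methods that access the operator only through products and shifted solves. With a bounded number of these operations per factorization (at least two), the optimal worst-case count is asymptotic to $\ln\kappa/\ln\ln\kappa$ for methods that never exceed the correct parameter. It is twice that for methods that never fall below it, and $\log_2\ln\kappa$ for unrestricted methods. The classical iteration is optimal in the first class, including the leading constant. We also determine the effect of polylogarithmically many solves per factorization and of a fixed number of overshoots, and show that the classical iteration attains its worst-case order on a standard class of severely ill-posed problems.

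## 1. Introduction

Let $F(x)=y$ be a nonlinear ill-posed equation between real Hilbert spaces $X$ and $Y$, with data satisfying $\|y_\delta-y\|\leqslant\delta$. At the current iterate $x$, put $T=F'(x)$ and $\mathrm{res}=y_\delta-F(x)$. The trust region method studied by Wang and Yuan [14] obtains its trial step from the subproblem

$$\min_{\xi\in X}\ \tfrac12\|\mathrm{res}-T\xi\|^2\qquad\text{s.t. }\|\xi\|\leqslant\Delta. \tag{1}$$

Write $B=T^*T$, $g=-T^*\mathrm{res}$ and $\xi(\alpha)=-(B+\alpha I)^{-1}g$. We consider the case in which the Lagrange multiplier $\alpha^*$ is positive. The solution is then $\xi^*=\xi(\alpha^*)$, and $\alpha^*$ is determined by $\|\xi(\alpha^*)\|=\Delta$. We rescale so that $\Delta=1$, and define

$$N(\alpha)=\|\xi(\alpha)\|^2,\qquad M(\alpha)=\alpha\big((B+\alpha I)^{-1}\xi(\alpha),\xi(\alpha)\big).$$

The spectral theorem gives

$$0<M\leqslant N,\qquad \alpha N'=-2M,\qquad \|\xi(\alpha)-\xi^*\|^2\leqslant|N(\alpha)-1|. \tag{2}$$

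For the last inequality, note that $(a-b)^2\leqslant|a^2-b^2|$ for $a,b\geqslant0$, and that the sign of $(\lambda+\alpha)^{-1}-(\lambda+\alpha^*)^{-1}$ does not depend on $\lambda\geqslant0$.

The standard solver, which is algorithm 4.1 of [14], applies Newton's method to $N^{-1/2}=1$. It is due to Reinsch [13] and Hebden [8], and was developed further in [9, 10].

**Algorithm 1.1.** *(Newton iteration for the multiplier)*

*STEP 1 Choose $0<\alpha_1\leqslant\alpha^*$ and $\varepsilon>0$; set $j:=1$.*

*STEP 2 Factor $B+\alpha_jI$ and compute $\xi(\alpha_j)$, $N=N(\alpha_j)$ and $M=M(\alpha_j)$.*

*STEP 3 If $|N-1|\leqslant\varepsilon^2$, return $\xi(\alpha_j)$.*

*STEP 4 Set*

$$\alpha_{j+1}=\alpha_j\Big(1+\frac{N(\sqrt N-1)}{M}\Big), \tag{3}$$

*increase $j$ by one and go to STEP 2.*

The iteration is attractive because $N^{-1/2}$ is often almost linear and the $\alpha_j$ increase monotonically to $\alpha^*$. The cost estimate in [14, remark 4.3] leaves the number of inner iterations as an unspecified quantity; the experiments there average between three and seven per outer step. For an ill-posed problem, however, the spectrum of $B$ occupies many orders of magnitude, and $N^{-1/2}$ can bend at each of them. How many factorizations can then be needed, and would a better monotone solver need fewer?

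To make the question precise, suppose that $\alpha^*$ is known to lie in an interval with endpoint ratio $\kappa$. After scaling $B$ and $g$, the interval is $[1,\kappa]$. Let $\mathcal P_\kappa$ be the set of problems $(B,g)$ with $0\leqslant B\leqslant\kappa I$ and $\alpha^*\in[1,\kappa]$, and put

$$L=\ln\kappa .$$

**Definition 1.2.** *A method is a deterministic procedure that knows $g$, $\kappa$ and $\varepsilon$ and works in rounds. In round $j$ it chooses a shift $\alpha_j>0$ and makes at most $r$ calls of the form*

$$v\mapsto Bv\qquad\text{or}\qquad v\mapsto(B+\alpha_iI)^{-1}v,\quad i\leqslant j.$$

*The vectors and shifts may depend arbitrarily on previous answers, and there is no other access to $B$. For every problem in $\mathcal P_\kappa$ the method must return a vector $\hat\xi$ with $\|\hat\xi-\xi^*\|\leqslant\varepsilon$.*

A round represents one factorization, and all other computation is free. Algorithm 1.1 with $\alpha_1=1$ is a method with $r=2$.

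A shift $\alpha_j>\alpha^*$ is called an *overshoot*. Let $K_s$ be the least worst-case number of rounds among methods that overshoot at most $s$ times on every problem in $\mathcal P_\kappa$. Thus $K_0$ concerns methods that stay below $\alpha^*$, and $K_\infty$ concerns all methods. Let $K^+$ be the corresponding number for methods that always keep $\alpha_j\geqslant\alpha^*$. These are natural for ill-posed problems, because they never factor an operator that is less regularized than the final one.

**Theorem 1.3.** *Fix $0<\varepsilon\leqslant\frac14$ and $0\leqslant\beta<\infty$. Let $r=r(\kappa)\geqslant2$ satisfy $\ln r/\ln L\to\beta$, and let $\dim X\geqslant2(rL+2)^2$, possibly infinite. Then, as $\kappa\to\infty$,*

$$K_0\sim\frac{1}{1+2\beta}\,\frac{L}{\ln L},\qquad K^+\sim\frac{2}{1+4\beta}\,\frac{L}{\ln L},\qquad K_\infty\sim\log_2L, \tag{4}$$

*and, for each fixed integer $s\geqslant1$,*

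$$K_s\asymp(L/\ln L)^{1/(s+1)}. \tag{5}$$

*When $\beta=0$, algorithm 1.1 attains the asymptotic value of $K_0$.*

Here $\sim$ means that the ratio tends to one, and $\asymp$ that it stays between positive constants.

Much work has been devoted to accelerating solvers for (1). Gould, Robinson and Thorne [7] extract higher derivatives from each factorization, and Al Daas and Gould [1] reuse a factorization in an extended Krylov space. Zero finders that approach a regularization parameter from above appear in [2, 6]. Theorem 1.3 shows that no such use of a bounded number of solves improves the leading constant of algorithm 1.1, as long as the shifts are guaranteed to stay on one side of $\alpha^*$.

The closest complexity result is that of Ye [15], who obtained a doubly logarithmic upper bound by combining binary search with Newton's method. Our upper bound for $K_\infty$ is therefore known, and our lower bound shows that this dependence on $\kappa$ cannot be improved. The lower bounds of Carmon and Duchi [3] concern products with $B$ and do not allow solves. We know of no earlier lower bound on the number of factorizations, nor of a sharp worst-case count for algorithm 1.1.

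Two of our tools are borrowed. The product argument in lemma 2.1 comes from Radzik's analysis of Newton's method in fractional optimization [12]. The adversary in lemma 3.1 adapts to resolvents the reduction to Krylov information of Chou [4] and Nemirovsky [11]. The main new ingredient is lemma 3.2, which identifies the parts of the spectrum about which a collection of solves gives no information.

Section 2 proves the upper bounds in theorem 1.3. Section 3 studies the information contained in shifted solves, and section 4 deduces the lower bounds. Section 5 examines algorithm 1.1 on fixed ill-posed problems, and section 6 concludes.

## 2. Upper bounds

The results of this section use only $\alpha^*\in[1,\kappa]$. They need no bound on $\|B\|$ or on the dimension.

**Lemma 2.1.** *Let $f:(0,\infty)\to(0,\infty)$ be differentiable and concave, with $f'>0$ and $f(z^*)=1$. If $z_1\leqslant z^*\leqslant\kappa z_1$, then the Newton iterates for $f(z)=1$ are nondecreasing, do not exceed $z^*$, and satisfy*

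$$0\leqslant1-f(z_k)\leqslant(1+\kappa^{-1/k})^{-k}.$$

**Proof.** The first two assertions follow from concavity. Put $e_j=1-f(z_j)$ and $h_j=z_{j+1}-z_j=e_j/f'(z_j)$, and set $e_0=1$, $h_0=z_1$. We may assume $e_k>0$. Concavity, together with $f>0$ when $j=1$, gives

$$e_{j-1}-e_j\geqslant f'(z_j)h_{j-1}=e_j\,h_{j-1}/h_j,\qquad1\leqslant j\leqslant k.$$

Since $t\mapsto\ln(1+\mathrm e^t)$ is convex,

$$\frac1{e_k}\geqslant\prod_{j=1}^k\Big(1+\frac{h_{j-1}}{h_j}\Big)\geqslant\Big(1+\Big(\frac{h_0}{h_k}\Big)^{1/k}\Big)^k.$$

Finally, $h_k\leqslant z^*\leqslant\kappa h_0$. □

To approach $\alpha^*$ from above, we apply Newton's method to $N=1$ in the variable $\alpha^{-2}$. By (2), this is

$$\alpha_1=\kappa,\qquad\alpha_{j+1}=\alpha_j\Big(1+\frac{1-N(\alpha_j)}{M(\alpha_j)}\Big)^{-1/2}. \tag{6}$$

All methods in this section use the stopping test of algorithm 1.1. By (2), it guarantees the required accuracy.

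**Theorem 2.2.** *Iteration (3) with $\alpha_1=1$ keeps $\alpha_k\leqslant\alpha^*$ and satisfies*

$$0\leqslant1-N(\alpha_k)^{-1/2}\leqslant(1+\kappa^{-1/k})^{-k}. \tag{7}$$

*Iteration (6) keeps $\alpha_k\geqslant\alpha^*$ and satisfies $0\leqslant1-N(\alpha_k)\leqslant(1+\kappa^{-2/k})^{-k}$. For fixed $\varepsilon$, they stop within $(1+o(1))L/\ln L$ and $(2+o(1))L/\ln L$ rounds, respectively.*

**Proof.** With $m_i=((B+\alpha I)^{-i}g,g)$, the Cauchy–Schwarz inequality gives

$$(N^{-1/2})''=3m_2^{-5/2}(m_3^2-m_2m_4)\leqslant0.$$

Lemma 2.1 now gives (7).

In the variable $z=\alpha^{-2}$, the function $(\lambda+\alpha)^{-2}$ has the positive nonincreasing derivative $(1+\lambda\sqrt z)^{-3}$. Hence $N$ is increasing and concave in $z$, and the lemma applies with $\kappa^2$ in place of $\kappa$.

For large $L$ and $k=\lceil L/(\ln L-2\ln\ln L)\rceil$ we have $k\kappa^{-1/k}\geqslant\ln L$. Since $1+t\geqslant2^t$ on $[0,1]$, the right-hand side of (7) is then at most $2^{-\ln L}$, which tends to zero. Replacing $L$ by $2L$ gives the count for (6). □

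The next result uses additional solves to filter out the part of the spectrum that makes a Newton step short.

**Theorem 2.3.** *Let $\varepsilon\in(0,\frac14]$ be fixed and $\ln r/\ln L\to\beta>0$. Then*

$$K_0\leqslant\frac{1+o(1)}{1+2\beta}\frac L{\ln L},\qquad K^+\leqslant\frac{2+o(1)}{1+4\beta}\frac L{\ln L}.$$

**Proof.** Let $m=r-1\geqslant2$, and define the Fejér polynomial $w$, of degree $m-1$, by

$$w(\sin^2\vartheta)=\frac{\sin^2m\vartheta}{m^2\sin^2\vartheta}=\frac1{m^2}\sum_{i,l=1}^m\cos 2(i-l)\vartheta .$$

These two expressions and $|\sin n\vartheta|\leqslant|n\sin\vartheta|$ give, on $[0,1]$,

$$0\leqslant w(u)\leqslant1,\qquad m^2u\,w(u)\leqslant1,\qquad1-w(u)\leqslant\tfrac13(m^2-1)u. \tag{8}$$

At the current shift $\alpha$, put $\xi=\xi(\alpha)$, $N=N(\alpha)$ and $U=\alpha(B+\alpha I)^{-1}$, so that $0<U\leqslant I$. For a continuous function $f$ of $u\in[0,1]$ write

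$$\langle f\rangle=(f(U)\xi,\xi),\qquad|f|_\alpha=\|f(U)\xi\|.$$

One round determines these numbers for all polynomials of degree at most $m$. Set $d_0=(\ln L)^4/L$. Below, $c>0$ depends only on $\varepsilon$, and $L$ is large.

*From below.* For $h>0$,

$$N((1+h)\alpha)=\langle(1+hu)^{-2}\rangle\geqslant\langle w\rangle-2h\langle uw\rangle .$$

If $\langle w\rangle>1$, the choice $h=(\langle w\rangle-1)/(2\langle uw\rangle)$ therefore gives $(1+h)\alpha\leqslant\alpha^*$. The method starts at $1$ and moves to the larger of this shift, when it is available, and the shift (3). Since $M\leqslant N$, every nonfinal round multiplies the shift by at least $\sqrt N>\sqrt{1+\varepsilon^2}$.

Let $D=\langle\min(1,m^2u)\rangle$ and $d=\ln N(\alpha)-\ln N((1+m^2)\alpha)$. From $1-(1+t)^{-2}\geqslant\frac34\min(1,t)$ we obtain $D\leqslant\frac43Nd$. By (8), $\langle w\rangle\geqslant N-D$ and $\langle uw\rangle\leqslant D/m^2$. In a nonfinal round with $d\leqslant d_0$ it follows that

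$$h\geqslant m^2\,\frac{N-1-D}{2D}\geqslant\Theta:=\frac{cm^2}{d_0}.$$

At most $L/\ln\Theta$ rounds multiply the shift by $\Theta$ or more, and $\ln\Theta=(1+2\beta+o(1))\ln L$.

Every other nonfinal round has $d>d_0$ and $N<\Theta^2$. The intervals $[\alpha,(1+m^2)\alpha]$ of these rounds cover each point $O(\ln m)$ times, because the shifts grow geometrically. On these intervals the monotone function $N$ takes values in $[(1+m^2)^{-2},\Theta^2]$. The sum of their $d$'s is thus $O((\ln L)^2)$, so there are only $O(L/(\ln L)^2)$ such rounds.

*From above.* Put $v=1-u$ and $W=u\,w(v)$. For $0<t\leqslant1$ we have $\sqrt{N(t\alpha)}=|G_t|_\alpha$, where

$$G_t=\frac1{v+tu}\leqslant\min\Big(\frac1v,\frac1t\Big)\leqslant\frac{1-W}{v}+\frac Wt.$$

Both $W$ and $(1-W)/v$ are polynomials of degree at most $m$. Consider

$$t=\frac{|W|_\alpha}{1-|(1-W)/v|_\alpha}. \tag{9}$$

If the denominator is positive, then so is the numerator, since otherwise $N=1$ would have no root in $(0,\alpha]$. If moreover $t<1$, then $N(t\alpha)\leqslant1$, that is, $t\alpha\geqslant\alpha^*$. The method starts at $\kappa$ and moves to the smaller of this shift, when it is available, and the shift (6). Every nonfinal round multiplies the shift by at most $\sqrt N<\sqrt{1-\varepsilon^2}$.

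Let $H=\min(m^2,1/v)$ and $G=G_{1/m^2}$. By (8),

$$(1-W)/v\leqslant H,\qquad m^2W\leqslant uH\leqslant2(H-1).$$

For $v\geqslant m^{-2}$ we have

$$G-1=\frac{(1-m^{-2})u}{v+m^{-2}u}\geqslant\frac38(H-1).$$

The inequality $G-1\geqslant\frac38(H-1)$ persists for smaller $v$, where $H$ is constant and $G$ is larger. With $d=N(\alpha/m^2)-N(\alpha)=\langle G^2-1\rangle$, it follows that $|H-1|_\alpha\leqslant3\sqrt d$. In a nonfinal round with $d\leqslant d_0$, the denominator in (9) is therefore positive and

$$t\leqslant\frac{6\sqrt d}{m^2(1-\sqrt N-3\sqrt d)}\leqslant\frac{\sqrt{d_0}}{cm^2}.$$

There are at most $L/((2\beta+\frac12+o(1))\ln L)$ such rounds.

Of the remaining nonfinal rounds, $O(\ln m)$ have $\alpha/m^2<\alpha^*$. For the others, the intervals $[\alpha/m^2,\alpha]$ lie where $0<N\leqslant1$ and cover each point $O(\ln m)$ times. Their number is $O(\ln m/d_0)=o(L/\ln L)$. □

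**Proposition 2.4.** *For fixed $\varepsilon\in(0,\frac14]$ and $r\geqslant2$, we have $K_\infty\leqslant\lceil\log_2(4L/\varepsilon^2)\rceil$, and $K_s=O((L/\ln L)^{1/(s+1)})$ for each fixed $s\geqslant1$.*

**Proof.** By (2), $\ln N$ is 2-Lipschitz in $\ln\alpha$. The $k$th point of bisection in $\ln\alpha$ therefore has $|\ln N|\leqslant2L/2^k$. This proves the first bound.

For the second, let $n=\lceil(L/\ln L)^{1/(s+1)}\rceil$. Divide the interval into $n$ parts of equal logarithmic length, and test the division points in increasing order until the part containing $\alpha^*$ is identified. This takes at most $n$ rounds and one overshoot. After $s$ such passes the logarithmic length is $L/n^s$. By theorem 2.2, algorithm 1.1 started at the lower endpoint finishes in $O(n)$ further rounds. □

## 3. The information in shifted solves

In this section and the next, the assumptions of theorem 1.3 hold, $\kappa$ is large, and we follow a method for at most $L$ rounds. The number of calls made so far is denoted by $R$, so that $R\leqslant rL$.

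Let $\tau_i$ be the shift used in call $i$, with $\tau_i=\infty$ for a product. Put $\pi_R(\lambda)=\prod(\lambda+\tau_i)$, the product being over the finite $\tau_i$ with $1\leqslant i\leqslant R$. With $P$ ranging over real polynomials, define

$$\mathcal V_R=\{\lambda P/\pi_R:\deg P\leqslant R\},\qquad\mathcal W_R=\{\lambda^2P/\pi_R^2:\deg P\leqslant2R\}.$$

The product of two elements of $\mathcal V_R$ lies in $\mathcal W_R$. The space $\mathcal V_{R+1}$ contains $\mathcal V_R$ and $\varphi\mathcal V_R$, where $\varphi=\lambda$ if call $R+1$ is a product and $\varphi=(\lambda+\tau_{R+1})^{-1}$ otherwise.

An adversary holds a finite positive measure $\nu$ on $[1,\kappa]$ with infinite support. We require that the root $\alpha_\nu$ of

$$\int\frac{\lambda^2}{(\lambda+\alpha)^2}\,\mathrm d\nu(\lambda)=1 \tag{10}$$

lies in $[1,\kappa]$. Let $E_R$ be the orthogonal sum of $R+1$ copies of $\mathcal V_R$. The first copy carries the inner product of $L^2(\nu)$, and the others that of $L^2(1,\kappa)$. The adversary also holds a linear isometry $J:E_R\to X$. It chooses $J$ arbitrarily on $E_0$ and gives the method $g=J(\lambda)$.

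To answer a call with vector $v$, the adversary writes $v=Je+cv^\perp$, where $e\in E_R$ and $v^\perp$ is a unit vector orthogonal to $JE_R$. It lets $J$ map the normalized function $\lambda$ in a new copy to $v^\perp$. Now $v=Je'$, where $e'$ has $R+2$ components, all in $\mathcal V_R$. The adversary extends $J$ isometrically to $E_{R+1}$ and answers $J(\varphi e')$.

Between calls, the adversary may replace $\nu$ by any other such measure with the same integrals on $\mathcal W_R$. This leaves the inner product of $E_R$ unchanged, so $J$ remains an isometry.

**Lemma 3.1.** *At any time there is a problem in $\mathcal P_\kappa$, with $B$ of finite rank and $\alpha^*=\alpha_\nu$, for which all answers given so far are correct. Given $\hat\xi\in X$, it can be chosen so that*

$$\|\hat\xi-\xi^*\|\geqslant\operatorname{dist}_{L^2(\nu)}\Big(\frac{\lambda}{\lambda+\alpha_\nu},\mathcal V_R\Big). \tag{11}$$

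**Proof.** Let the adversary answer one fictitious further solve, with vector $\hat\xi$ and shift $\alpha_\nu$. By Carathéodory's theorem, each of the $R+2$ measures defining $E_{R+1}$ can be replaced by a positive measure on $[1,\kappa]$ with at most $2R+4$ atoms and the same integrals on $\mathcal W_{R+1}$.

The sum of the corresponding $L^2$ spaces contains $E_{R+1}$ isometrically and has dimension at most $2(R+2)^2$. Extend $J$ to an isometry of this sum into $X$, and put $B=J\lambda J^*$, where $\lambda$ denotes the multiplication operator. Then $0\leqslant B\leqslant\kappa I$, and all answers are correct. Moreover,

$$\xi(\alpha_\nu)=-J\big(\lambda/(\lambda+\alpha_\nu),0,\dots,0\big).$$

This vector has norm one by (10), so $\alpha^*=\alpha_\nu$. The first component of the preimage of $\hat\xi$ lies in $\mathcal V_R$, which gives (11). □

These problems have the form (1) with $T=B^{1/2}$, because $g$ lies in the range of $B$.

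We next construct replacements for $\nu$. The increasing map

$$\Lambda(z)=\frac{1+z}{1+z/\kappa}$$

takes $[0,\infty]$ onto $[1,\kappa]$. It satisfies $\Lambda(z)\leqslant1+z$, and $z/2\leqslant\Lambda(z)\leqslant2z$ for $1\leqslant z\leqslant\kappa$. Define a measure $\sigma$ on $[1,\kappa]$ by

$$\int f\,\mathrm d\sigma=\int_{\mathbb R}\frac{f(\Lambda(t^2))\,\mathrm dt}{\sqrt{(1+t^2)(1+t^2/\kappa)}}.$$

Splitting the integral at $|t|=1$ and $|t|=\sqrt\kappa$ shows that its mass is at most $L+4$. Roughly speaking, $\sigma$ gives equal weight to every order of magnitude of the spectrum. Write $\|f\|_\sigma=\int|f|\,\mathrm d\sigma$.

We call an interval *$\theta$-hidden* if any two of its points $z,z'$ satisfy

$$|f(\Lambda(z))-f(\Lambda(z'))|\leqslant\frac\theta L\|f\|_\sigma\qquad\text{for all }f\in\mathcal W_R. \tag{12}$$

Put $a_0=\kappa$ and $a_i=\Lambda(\tau_i)$ for $1\leqslant i\leqslant R$.

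**Lemma 3.2.** *There is an absolute constant $C_0\geqslant32$ with the following property. Partition $\{0,\dots,R\}$ into $I_-$ and $I_+$ with $0\in I_+$. Let $A\geqslant1$ and $Z>0$ satisfy*

$$\sum_{i\in I_-}a_i^{1/2}\leqslant A^{1/2},\qquad\sum_{i\in I_+}a_i^{-1/2}\leqslant Z^{-1/2},$$

*and let $0<\theta\leqslant1$.*

*(a) The interval $[C_0LA/\theta,\ \theta Z/(C_0L)]$ is $\theta$-hidden.*

*(b) If $I_-$ is empty, the interval $[1,\ C_0^{-1}Z\sqrt{\theta/L}]$ is $\theta$-hidden.*

**Proof.** We may assume that the interval is nonempty. Then $Z\geqslant1024A$ in case (a), and $Z\geqslant32$ in case (b). In both cases $Z\leqslant\kappa$. In this proof $C$ denotes absolute constants.

Let $f\in\mathcal W_R$ and $\hat f=f\circ\Lambda$. The identity $\Lambda(z)+\tau=(\kappa+\tau)(z+\Lambda(\tau))/(z+\kappa)$ shows that

$$\hat f(z)=\frac{(1+z)^2\hat P(z)}{\prod_{i=0}^R(z+a_i)^2},\qquad\deg\hat P\leqslant2R. \tag{13}$$

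Consider the Blaschke product

$$b(x)=\prod_{i=0}^R\Big(\frac{x-\mathrm i\sqrt{a_i}}{x+\mathrm i\sqrt{a_i}}\Big)^2.$$

The function $\hat f(x^2)b(x)$ is bounded and holomorphic in the upper half-plane, and $|b|=1$ on $\mathbb R$. The Poisson formula gives

$$|\hat f(x^2)b(x)|\leqslant\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}x}{|x-t|^2}\,|\hat f(t^2)|\,\mathrm dt. \tag{14}$$

Suppose that $2\sqrt A\leqslant|x|\leqslant\sqrt Z/2$; in case (b) the lower restriction is omitted. Put $\eta_i=\sqrt{a_i}/|x|$ for $i\in I_-$ and $\eta_i=|x|/\sqrt{a_i}$ for $i\in I_+$. Then $\eta_i\leqslant\frac12$ and $\sum\eta_i\leqslant1$, so

$$|b(x)|\geqslant\prod_i\Big(\frac{1-\eta_i}{1+\eta_i}\Big)^2\geqslant\prod_i\mathrm e^{-6\eta_i}\geqslant\mathrm e^{-6}. \tag{15}$$

The mean of the Poisson kernel over the half-annulus $\rho\leqslant|x|\leqslant2\rho$, $\operatorname{Im}x>0$, is at most $C\rho/(\rho^2+t^2)$. For $|t|\leqslant4\rho$ this follows by integrating over the strip $0<\operatorname{Im}x<2\rho$. For $|t|>4\rho$ it follows from $|x-t|\geqslant|t|/2$. Moreover, if $1\leqslant\rho^2\leqslant\kappa$, then

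$$\frac{\rho}{\rho^2+t^2}=\frac1{\sqrt{(\rho^2+t^2)(1+t^2/\rho^2)}}\leqslant\frac1{\sqrt{(1+t^2)(1+t^2/\kappa)}}.$$

Take $\rho=\sqrt Z/4$, average (14) over the half-annulus, and use (15). The map $x\mapsto x^2$ takes semicircles onto circles. Hence there is a radius $r_2\in[Z/16,Z/4]$ such that the mean of $|\hat f|$ on $|z|=r_2$ is at most $C\|f\|_\sigma$. In case (a), the choice $\rho=2\sqrt A$ gives a radius $r_1\in[4A,16A]$ with the same property.

In case (a), $\hat f$ has no pole in $r_1\leqslant|z|\leqslant r_2$. Its Laurent coefficients satisfy $|c_n|\leqslant C\|f\|_\sigma r_2^{-n}$ and $|c_{-n}|\leqslant C\|f\|_\sigma r_1^n$ for $n\geqslant1$. Therefore

$$|\hat f(z)-c_0|\leqslant C\Big(\frac Az+\frac zZ\Big)\|f\|_\sigma,\qquad32A\leqslant z\leqslant Z/32.$$

In case (b), (13) shows that $\hat f(z)/(1+z)^2$ is holomorphic for $|z|\leqslant r_2$. Since $r_2\geqslant2$, Cauchy's formula gives

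$$|\hat f(z)|\leqslant C(z/Z)^2\|f\|_\sigma,\qquad1\leqslant z\leqslant Z/32.$$

These estimates imply (12) when $C_0$ is large enough. □

The square in the last estimate is what makes $K^+$ larger than $K_0$.

From now on the adversary uses the measures

$$\nu=\frac{\omega}{12L}\,\sigma+4\delta_{\Lambda(z/100)}+4\delta_{\Lambda(z)},\qquad100\leqslant z\leqslant\kappa/8, \tag{16}$$

where $\delta_\lambda$ is a unit point mass and $\omega$ is a measurable function with $\frac12\leqslant\omega\leqslant\frac32$. We call $z$ the *position* of $\nu$. The first term has mass at most $\frac14$. The integral in (10) is therefore at least $1$ at $\alpha=\Lambda(z)$, and at most $\frac14+\frac8{25}<1$ at $\alpha=4\Lambda(z)$. Consequently

$$z/2\leqslant\alpha_\nu\leqslant8z. \tag{17}$$

**Lemma 3.3.** *Let $\nu$ be as in (16), and suppose that $z/100$ and $z$ lie in a $\theta$-hidden interval.*

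*(a) Suppose that $z'/100$ and $z'$ lie in the same interval. Then the position can be changed to $z'$ without changing the integrals on $\mathcal W_R$, by altering $\omega$ by at most $96\theta$.*

*(b) If $\theta\leqslant10^{-3}$, the method cannot stop at this time.*

**Proof.** (a) By (12) and the Hahn–Banach theorem, there is a function $\chi$ with $|\chi|\leqslant\theta/L$ such that

$$f(\Lambda(z))-f(\Lambda(z'))=\int f\chi\,\mathrm d\sigma,\qquad f\in\mathcal W_R.$$

Moving this atom is compensated by adding $48L\chi$ to $\omega$. The other atom is treated in the same way.

(b) Let $\psi(\lambda)=\lambda/(\lambda+\alpha_\nu)$, and let $\lambda_1<\lambda_2$ be the two atoms. By (17), $\psi(\lambda_1)\leqslant1/25$. By (10), $4\psi(\lambda_2)^2\geqslant\frac34-\frac4{625}$, so $\psi(\lambda_2)\geqslant0.43$.

If the method stops, its output must be correct for the problem of lemma 3.1. By (11), some $e\in\mathcal V_R$ then satisfies $\|e-\psi\|_{L^2(\nu)}\leqslant\frac14$. Thus $|e-\psi|\leqslant\frac18$ at both atoms, and

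$$e(\lambda_2)^2-e(\lambda_1)^2\geqslant0.305^2-0.165^2>0.06.$$

On the other hand, $e^2\in\mathcal W_R$ and $\|e^2\|_\sigma\leqslant24L\|e\|_{L^2(\nu)}^2\leqslant24L(5/4)^2$. By (12), the same difference is at most $37.5\,\theta<0.06$. This is a contradiction. □

## 4. Lower bounds

Put $Q=(rL)^6$, so that $\ln Q=O(\ln L)$. Recall that $R+1\leqslant2rL$ during the first $L$ rounds. Methods that need more than $L$ rounds already satisfy the lower bounds of theorem 1.3.

**Theorem 4.1.** *Under the assumptions of theorem 1.3,*

$$K_0\geqslant\frac{L-O(\ln L)}{\ln(r^2L)+O(1)},\qquad K^+\geqslant\frac{L-O(\ln L)}{\ln(r^2\sqrt L)+O(1)}.$$

**Proof.** Consider first a method that never overshoots. The adversary answers throughout with $\omega=1$ and position $\kappa/Q$. Define

$$S_0=1,\qquad S_j=S_{j-1}+r\Big(1+\max_{i\leqslant j}\alpha_i\Big)^{1/2},\qquad z_j=10^5C_0LS_j^2.$$

After round $j$, put the solves in $I_-$ and all other indices in $I_+$. Lemma 3.2(a) applies with $A=S_j^2$, $Z=\kappa/(2rL)^2$ and $\theta=10^{-3}$. As long as $z_j\leqslant\kappa/Q$, it shows that $[z_j/100,\kappa/Q]$ is $\theta$-hidden.

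By lemma 3.3(b), the method cannot stop at such a time. By lemmas 3.3(a) and 3.1 and by (17), the answers received are also correct for a problem with $\alpha^*\leqslant8z_j$. The method must not overshoot on that problem, so $\alpha_{j+1}\leqslant8z_j$. Since the $z_j$ increase, it follows that

$$S_{j+1}\leqslant S_j+3r\sqrt{z_j},\qquad z_{j+1}\leqslant Cr^2L\,z_j,$$

with an absolute constant $C$. If the method stops after $k$ rounds, then $z_j$ has exceeded $\kappa/Q$ for some $j\leqslant k$. Hence $10^5C_0L(Cr^2L)^k>\kappa/Q$, which is the first bound.

Now consider a method that keeps all shifts at least $\alpha^*$. The adversary uses $\omega=1$ and position $100$. Define

$$S_0=\kappa^{-1/2},\qquad S_j=S_{j-1}+r\,\Lambda\Big(\min_{i\leqslant j}\alpha_i\Big)^{-1/2},\qquad z_j=\frac{S_j^{-2}}{C_0\sqrt{1000L}}.$$

By lemma 3.2(b) with $Z=S_j^{-2}$, the interval $[1,z_j]$ is $10^{-3}$-hidden after round $j$. As long as $z_j\geqslant100$, the method cannot stop, and its answers are consistent with a problem having $\alpha^*\geqslant z_j/2$. Hence $\alpha_{j+1}\geqslant z_j/2$ and $\Lambda(\alpha_{j+1})\geqslant z_j/4$. Since the $z_j$ decrease,

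$$S_{j+1}\leqslant S_j+2rz_j^{-1/2},\qquad z_{j+1}\geqslant\frac{z_j}{Cr^2\sqrt L}.$$

The sequence must fall from $\kappa/(C_0\sqrt{1000L})$ to below $100$ before the method stops. This is the second bound. □

For methods that may overshoot, the adversary changes its position during the run. The counting follows the familiar egg-dropping recurrence. For $k\geqslant0$ and $s\geqslant-1$ let

$$\Phi(k,s)=\sum_{i=0}^{s+1}\binom ki.$$

Then $\Phi\geqslant1$, $\Phi$ is nondecreasing in $k$, and

$$\Phi(k,s)=\Phi(k-1,s-1)+\Phi(k-1,s),\qquad k\geqslant1,\ s\geqslant0. \tag{18}$$

**Theorem 4.2.** *Under the assumptions of theorem 1.3 and for large $\kappa$, suppose that a method always stops within $k\leqslant L$ rounds and overshoots at most $s$ times. Then*

$$L<2\Phi(k,s)\ln Q. \tag{19}$$

**Proof.** Suppose that (19) fails. After round $j$, the adversary maintains an interval $(p,q)\subset(1,\kappa)$ containing none of $\Lambda(\alpha_1),\dots,\Lambda(\alpha_j)$, the position $\sqrt{pq}$, and a counter $t\leqslant s$ such that

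$$\ln(q/p)\geqslant2\Phi(k-j,s-t)\ln Q. \tag{20}$$

Initially $(p,q)=(1,\kappa)$, $t=0$ and $\omega=1$.

By (20), the position lies in $[Qp,q/Q]$. Apply lemma 3.2(a) with

$$I_-=\{i:a_i\leqslant p\},\qquad A=(2rL)^2p,\qquad Z=\frac q{(2rL)^2},\qquad\theta=\frac1{1000L}.$$

For large $\kappa$ it shows that $[Qp/100,q/Q]$ is $\theta$-hidden. The method therefore cannot stop. So $j<k$, and the method announces a shift $\alpha_{j+1}$.

If $\Lambda(\alpha_{j+1})\notin(p,q)$, the adversary changes nothing, and (20) persists. Otherwise this point divides $(p,q)$ into two parts. By (18), either the upper part satisfies (20) with $j+1$ and $t$, or the lower part satisfies it with $j+1$ and $t+1$. The adversary selects such a part and updates $t$ accordingly.

Before answering any call of the new round, it moves the position to the geometric mean of the new endpoints. This point lies in the old interval $[Qp,q/Q]$, so lemma 3.3(a) applies. All moves together alter $\omega$ by at most $96L\theta<\frac12$, so the measure keeps the form (16).

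Let $z$ be the current position and $q$ the current upper endpoint. Every shift $\alpha_i$ at which the lower part was selected satisfies $1+\alpha_i\geqslant\Lambda(\alpha_i)\geqslant q\geqslant Qz$. Hence $\alpha_i>8z\geqslant\alpha_\nu$. If $t$ reached $s+1$, lemma 3.1 would give a problem on which the method overshoots $s+1$ times. Thus $t\leqslant s$, and the construction continues up to $j=k$. The method cannot stop even then, a contradiction. □

**Proof of theorem 1.3.** The formulas for $K_0$ and $K^+$, and the assertion about algorithm 1.1, follow from theorems 2.2, 2.3 and 4.1.

Since $\Phi(k,s)\leqslant(k+1)^{s+1}$, theorem 4.2 gives the lower bound in (5). Taking $s=k$, so that $\Phi=2^k$, gives

$$K_\infty\geqslant\log_2L-\log_2\ln L-O(1).$$

Proposition 2.4 supplies the matching upper bounds. □

## 5. Behaviour on ill-posed problems

The problems in section 4 depend on $\kappa$ and on the method. We now show that algorithm 1.1 already exhibits its worst-case order for a fixed operator with exponentially decaying singular values, as the noise level tends to zero.

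Let $T$ be compact and injective, and let $B=T^*T$ have eigenvalues $\lambda_n$ and orthonormal eigenvectors $v_n$. Suppose that

$$\|\mathrm{res}-T\xi^+\|\leqslant\delta,\qquad\|\xi^+\|^2>1+\varepsilon^2, \tag{21}$$

where $T$, $\xi^+$ and $\varepsilon$ are fixed. Start algorithm 1.1 at $\alpha_1=\delta^\gamma$, with fixed $0<\gamma<2$. In this section $L=\ln(1/\alpha_1)$, and $k(\delta)$ is the number of factorizations.

**Theorem 5.1.** *Under these assumptions, the following hold as $\delta\to0$, uniformly in the noise.*

*(a) If $\lambda_n\asymp\mathrm e^{-cn}$ and $|(\xi^+,v_n)|\asymp n^{-p}$, with $c>0$ and $p>\frac12$, then*

$$k(\delta)\sim\frac1{2p}\,\frac L{\ln L}.$$

*(b) If $\xi^+$ lies in the range of $B^\mu$ for some $\mu>0$, then $k(\delta)=O(\ln L)$.*

**Proof.** Let $N_0$ and $M_0$ correspond to the exact residual $T\xi^+$. Since $\|(B+\alpha I)^{-1}T^*\|\leqslant1/(2\sqrt\alpha)$, we have for $\alpha\geqslant\alpha_1$

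$$\max\Big(\big|\sqrt N-\sqrt{N_0}\big|,\ \big|\sqrt M-\sqrt{M_0}\big|\Big)\leqslant\frac\delta{2\sqrt\alpha}\leqslant\delta^{1-\gamma/2}. \tag{22}$$

Write $\ell=\ln(1/\alpha)$. As $\alpha\downarrow0$, $N_0(\alpha)$ increases to $\|\xi^+\|^2$. By (21) and (22), there is a constant $\ell_0$ such that $N>1+\varepsilon^2$ for $\ell_0\leqslant\ell\leqslant L$ and small $\delta$. In particular $\alpha_1<\alpha^*$, and the algorithm does not stop while $\ell\geqslant\ell_0$. Also, $N$ is bounded for $\alpha\geqslant\alpha_1$, and $\alpha^*\leqslant\|g\|=O(1)$.

By (3), each nonfinal round therefore satisfies

$$\ell_j-\ell_{j+1}=\ln\frac1{M(\alpha_j)}+O(1),\qquad\ell_j-\ell_{j+1}\geqslant\tfrac12\ln(1+\varepsilon^2). \tag{23}$$

(a) We have

$$M_0(\alpha)=\sum_n\frac{\alpha\lambda_n^2}{(\lambda_n+\alpha)^3}\,(\xi^+,v_n)^2.$$

The fraction is $O(\mathrm e^{-|cn-\ell|})$, and it is bounded below at $n=\lceil\ell/c\rceil$. Splitting the sum at $cn=\ell/2$ gives $M_0\asymp\ell^{-2p}$ for $\ell\geqslant1$. By (22), the same holds for $M$ when $1\leqslant\ell\leqslant L$.

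While $\ell_j\geqslant L/(\ln L)^2$, each round thus reduces $\ell_j$ by $(2p+o(1))\ln L$. By the second relation in (23), only $O(L/(\ln L)^2)$ rounds follow. This proves (a).

(b) We may take $\mu<\frac12$ and write $\xi^+=B^\mu w$. The inequality $\alpha\lambda^{2\mu}/(\lambda+\alpha)\leqslant\alpha^{2\mu}$ gives $M_0\leqslant\alpha^{2\mu}\|w\|^2$. Since $\delta^2\leqslant\alpha^{2/\gamma}$, (22) yields $M=O(\alpha^\eta)$ for $\alpha_1\leqslant\alpha\leqslant1$, where $\eta=\min(2\mu,2/\gamma-1)\in(0,1)$.

Hence $\ell_{j+1}\leqslant(1-\eta)\ell_j+O(1)$ while $\ell_j\geqslant0$. After $O(\ln L)$ rounds $\ell_j$ is bounded, and by (23) only $O(1)$ rounds remain. □

A small starting value can arise from a warm start. If $\|\xi^+\|=2$, then $\alpha_1$ is the multiplier for the radius $\|\xi(\alpha_1)\|=2+o(1)$. Part (a) then describes the cost of halving the radius once and restarting from the previous multiplier.

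## 6. Conclusion

In the model of definition 1.2, with a bounded number of solves per factorization, the classical inner iteration is asymptotically optimal among solvers that never overshoot. Its worst case cannot be removed by a higher order of convergence while that guarantee is kept. One permitted overshoot reduces the order of the count to its square root, and unrestricted overshooting reduces it to its logarithm.

These comparisons are asymptotic, and the counts are moderate in double precision. For $\kappa=10^{16}$, estimate (7) guarantees a step length within ten per cent of $\Delta$ after 19 factorizations in exact arithmetic. Logarithmic bisection guarantees the same after 9.

The lower bounds do not cover algorithms that work with the entries of the matrix, such as a preliminary bidiagonalization [5]. We have not treated randomized methods, or the sharp dependence on $\varepsilon$ when it tends to zero as $\kappa$ grows.
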